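# ORDER-FREE CONVERGENCE OF LINEAR RECURSIVE DENSITY ESTIMATORS IN A RIGHT CENSORED MODEL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A recursive kernel estimator depends on the order in which the sample is read. We study its error at a fixed point under the least favourable order of an i.i.d. right censored sample. For Amiri's family with Kaplan–Meier weights and nonincreasing bandwidths, under regularity conditions, consistency in all orders is equivalent to $h_{\lceil nh_n\rceil}\sim h_n$. This excludes every power bandwidth. We then consider all linear recursions that store $k$ numbers, for twice differentiable densities and a known censoring law. For $k=1$, the best root mean square rate is $(\log n)^{-1+o(1)}$. For $k\ge2$ it is polynomial, with best exponent $\frac25-\frac{2\log(11/5)}{25k}+O(k^{-2})$. We determine to within one the least $k$ for each exponent below $2/5$, and show that the usual rate $n^{-2/5}$ requires $k$ of order $\log n$. As an application, we obtain asymptotic confidence intervals valid in all orders simultaneously.

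*Keywords.* Recursive kernel estimates, density, right censored data, order of the observations, memory, confidence interval

*2020 Mathematics Subject Classification.* Primary 62G07, 62G20; Secondary 62N01, 68W27

## 1. INTRODUCTION

Recursive kernel estimators process a sample in one pass, without knowing its size in advance. Each record is smoothed with a bandwidth determined by its position and is then discarded. The method goes back to [16]. [1] placed its classical versions in a family indexed by $\ell\in[0,1]$, [12] derived such estimators by stochastic approximation, and [6] studied bandwidth selection. The efficiency of more general on-line smoothers was examined in [8] and [17].

For right censored data, [11] inserted Kaplan–Meier weights in the family of [1] and proved asymptotic normality. [2] and [14] developed recursive estimation and anytime-valid inference for conditional hazards. To our knowledge, none of these works allows the order to be chosen after the sample has been drawn.

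Survival records, however, are often sorted. If follow-up ends on a common date, sorting by date of enrolment amounts to sorting by censoring time. This has no effect on the Kaplan–Meier estimator. We show that it makes the estimator of [11], with a power bandwidth and $\ell<1$, inconsistent at ages affected by censoring. We therefore ask: *how accurate can a recursive density estimator be if it must work in every order?*

We first give a necessary and sufficient bandwidth condition for the estimator of [11]. We then treat all linear recursions with deterministic coefficients, with the censoring law known. One stored number gives the optimal rate $n^{-2/5}$ in random order, but only a logarithmic rate in the worst order. Two numbers restore a polynomial rate, and no fixed number restores the optimal one. For every exponent below $2/5$, our construction uses at most one number more than is necessary.

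The gap between random and arbitrary order is a known theme in the computation of quantiles; see [13] and [7]. There the target is a function of the data, whereas here the difficulty comes from smoothing at an unknown sample size. We borrow three ideas: keeping statistics for several bandwidths [17], using blocks of doubly exponential length [3], and bounding the dimension of a linear system by the rank of its input–output matrix [9].

Section 2 describes the model and the estimators. Section 3 states the assumptions and results, and Section 4 gives numerical values of the bounds. The proofs are collected in Section 5.

## 2. ESTIMATION FRAME

Let $T$ be a positive lifetime with density $f$. Let $C$ be an independent censoring time with continuous survival function $G$; the case $G\equiv1$ is allowed. From i.i.d. copies $(T_i,C_i)$ we observe the records
$$Z_i=(Y_i,\delta_i),\qquad Y_i=\min(T_i,C_i),\qquad \delta_i=1_{\{T_i\le C_i\}}.$$

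Fix $t>d>0$ and $L>1$. We denote by $\mathcal F$ the class of densities that are twice continuously differentiable on $[t-d,t+d]$, satisfy $f\le L$ and $|f''|\le L$ there, and give mass at least $1/L$ to $(t+d,\infty)$.

An *order* is a permutation $\pi$ of $\{1,\dots,n\}$. When the sample is read in this order, the estimator of $f(t)$ proposed in [11] is
$$f^\ell_{n,\pi}=\frac1{A_n}\sum_{i=1}^n\frac1{h_i^\ell}K\Big(\frac{t-Y_{\pi(i)}}{h_i}\Big)\frac{\delta_{\pi(i)}}{G_n(Y_{\pi(i)})},\qquad A_n=\sum_{i=1}^nh_i^{1-\ell}.\tag{2.1}$$
Here $\ell\in[0,1]$, and $G_n$ is the Kaplan–Meier estimator [10] of $G$, which does not depend on $\pi$. Replacing $G_n$ by $G$ gives the pseudo-estimator $\tilde f^\ell_{n,\pi}$. Its non-recursive counterpart with bandwidth $w$ is
$$\bar f_{n,w}=\frac1{nw}\sum_{i=1}^nK\Big(\frac{t-Y_i}{w}\Big)\frac{\delta_i}{G(Y_i)}.$$

A *linear recursion with $k_n$ registers* is an estimator of the form
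$$X_0=0,\qquad X_i=B_iX_{i-1}+\varphi_i(Z_{\pi(i)})\in\mathbb R^{k_i},\qquad \hat f_{n,\pi}=\langle u_n,X_n\rangle+v_n.\tag{2.2}$$
The matrices $B_i$, Borel maps $\varphi_i$, vectors $u_i$ and numbers $v_i$ are deterministic. They may depend on $i$, $t$, $\mathcal F$ and $G$, but not on the final sample size. The pseudo-estimator has one register. Averaging its successive values, or adding a momentum term, uses two.

We measure accuracy by the *worst-order risk*
$$\varepsilon_n=\sup_{f\in\mathcal F}\Big(\mathbb E_f\max_\pi|\hat f_{n,\pi}-f(t)|^2\Big)^{1/2}.$$

We finally introduce a recursion with $k\ge2$ registers. Take $\lambda>1$ and $r>0$ with $\lambda^{k-1}>2+r$. Choose $\beta\in(0,\frac12)$ so close to $\frac12$ that
$$\lambda^{1-k}(1+\beta r)+\lambda r\big(\tfrac12-\beta\big)<\tfrac12.\tag{2.3}$$
For $j\ge0$, put
$$n_j=2^{\lambda^j},\qquad w_j=d\,n_{j+1}^{-r},\qquad \Phi_j(u)=\sum_{l\ge0}w_{j+lk}^{-\beta}K\Big(\frac u{w_{j+lk}}\Big)\quad(u\ne0),$$
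and $\Phi_j(0)=0$. Let $j(i)$ be the least $j\ge0$ with $i<n_{j+1}$.

The registers are numbered modulo $k$. When the $i$-th record $(Y,\delta)$ is read, we add $\Phi_j(t-Y)\delta/G(Y)$ to register $j$, for each $j=j(i),\dots,j(i)+k-1$. After $n$ records, the estimate is
$$f^*_{n,\pi}=\frac{\text{content of register }j(n)}{n\int\Phi_{j(n)}}.\tag{2.4}$$
No register is ever reset. Each carries all its future bandwidths from the start, and stops accumulating the widest one once it has been used.

## 3. RESULTS

We use the following assumptions.

**(G):** $G(t+d)>0$.

**(K):** $K$ is a Lipschitz density, positive on $(-1,1)$ and zero elsewhere, with $\int vK(v)\,dv=0$.

**(H):** $d\ge h_1\ge h_2\ge\cdots$, $h_n\to0$ and $nh_n\to\infty$.

**(F):** $f\in\mathcal F$ and $f(t)>0$.

Assumption (K) covers the Epanechnikov, quartic and cosine kernels. The bound $h_1\le d$ keeps all windows away from the end of follow-up, where the weights can be unbounded.

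We begin with the order of enrolment.

**Proposition 3.1.** *Assume (G), (K), (F), and let $h_n=h_1n^{-p}$ with $0<p<1$ and $h_1\le d$. If $\pi$ sorts the records by decreasing censoring time, then*
$$f^\ell_{n,\pi}\longrightarrow f(t)\,G(t)^{-p(1-\ell)}\quad\text{in probability.}$$

The choice $\ell=1$ withstands this particular order. The next result shows that, with a power bandwidth, no choice of $\ell$ withstands all orders.

**Theorem 3.2.** *Assume (G), (K), (H), (F), and let $\ell\in[0,1]$. Then $\max_\pi|f^\ell_{n,\pi}-f(t)|\to0$ in probability if and only if*
$$h_{\lceil nh_n\rceil}/h_n\longrightarrow1.\tag{3.1}$$
*This condition implies $\log(1/h_n)=o(\sqrt{\log n})$. For $h_n=d\exp(-(\log n)^a)$ with $0<a<1$, it holds exactly when $a<\frac12$.*

Our main result concerns all linear recursions.

**Theorem 3.3.** *Assume (G), with $G$ known. In the constructions, let $K$ satisfy (K).*

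*(i) Every linear recursion with one register satisfies $\sum_{j\ge J}\varepsilon_{2^j}=\infty$ for all $J$. In particular, $\varepsilon_n=O((\log n)^{-1-\eta})$ is impossible for $\eta>0$. The pseudo-estimator with $h_n=d/\sqrt{\log(en)}$ has $\varepsilon_n=O(\log\log n/\log n)$.*

*(ii) Let $k\ge2$ and $\lambda>1$. A linear recursion with $k$ registers and $\varepsilon_n=O(n^{-2/(4+\lambda)})$ exists if*
$$\lambda^{k-1}>\frac{9+2\lambda}{4+\lambda},\tag{3.2}$$
*namely (2.4) with $r=1/(4+\lambda)$. None exists if*
$$\lambda^{k-1}<\frac{10+\lambda}{3+2\lambda}.\tag{3.3}$$

*(iii) The rate $\varepsilon_n=O(n^{-2/5})$ is attained with $k_n=O(\log n)$. Every linear recursion attaining it has $\liminf k_n/\log n>0$.*

**Corollary 3.4.** *In the setting of Theorem 3.3, let $0<\rho<\frac25$ and*
$$D(\rho)=\frac{\log(2+\rho/2)}{\log(2/\rho-4)}.$$
*The least number of registers of a linear recursion with $\varepsilon_n=O(n^{-\rho})$ is $\lfloor D(\rho)\rfloor+1$ or $\lfloor D(\rho)\rfloor+2$. The supremum $\rho_k$ of the exponents attainable with $k$ registers satisfies*
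$$\rho_k=\frac25-\frac{2\log(11/5)}{25\,k}+O(k^{-2}),\qquad k\to\infty.$$

**Remark 3.5.**

- In the original i.i.d. order, the pseudo-estimator with $h_n=dn^{-1/5}$ attains the minimax rate $n^{-2/5}$ of [15]. If $n$ is known in advance, a fixed bandwidth attains it in every order. The loss in Theorem 3.3 thus requires both an unknown order and an unknown length.
- The upper bounds remain true in probability when $G$ is replaced by $G_n$. As in [11], the weights must then be computed separately, and the register count does not include that computation.
- The lower bounds concern the class (2.2) and mean square error. They do not cover data-driven bandwidths or other nonlinear algorithms. We do not determine $\rho_k$ exactly for a fixed $k\ge2$.

### 3.1. Application to density confidence intervals

Let $q_{1-\alpha/2}$ be the standard normal quantile of order $1-\alpha/2$, and let $I_{n,\pi}$ be the interval with endpoints
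$$f^*_{n,\pi}\pm q_{1-\alpha/2}\sqrt{\frac{f^*_{n,\pi}\int K^2}{n\,w_{j(n)}\,G(t)}}.$$

**Corollary 3.6.** *Assume (G), (K), (F), and take $\frac15<r<\frac1\lambda$ in (2.4). Then*
$$\mathbb P\big(f(t)\in I_{n,\pi}\text{ for every order }\pi\big)\longrightarrow1-\alpha.$$
*The same holds if $G$ is replaced by $G_n$ in both the estimator and the interval.*

For instance, $k=2$, $r=\frac14$ and $\lambda=\frac52$ are admissible.

## 4. NUMERICAL ILLUSTRATION

The values in this section come from the formulas above and involve no simulation. Table 1 is obtained by solving the equalities corresponding to (3.2) and (3.3), and rounding outwards.

TABLE 1. Bounds for the best worst-order exponent $\rho_k$.

| $k$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Lower bound | 0 | 0.324 | 0.365 | 0.377 | 0.383 | 0.392 |
| Upper bound | 0 | 0.346 | 0.371 | 0.380 | 0.385 | 0.394 |

The second register recovers more than four fifths of the optimal exponent $0.4$.

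To illustrate Proposition 3.1, take $\ell=0$, $p=\frac14$ and $G(t)=\frac12$. In the order of enrolment, (2.1) overestimates $f(t)$ by about $19\%$ in the limit. Any interval centred at this estimate with length tending to zero then has coverage tending to zero.

## 5. APPENDIX

The letter $c$ denotes positive constants that may change from line to line, and $\|\cdot\|_2$ is the $L^2(\mathbb P)$ norm. Under (G) and (K), Taylor's formula and the usual variance bound give, uniformly over $\mathcal F$,
$$\|\bar f_{n,w}-f(t)\|_2\le c\big(w^2+(nw)^{-1/2}\big),\qquad 0<w\le d.\tag{5.1}$$

Since $\mathbb P(Y>t+d)>0$, we have $\sup_{y\le t+d}|G_n(y)-G(y)|=O_P(n^{-1/2})$ by [5]. All our kernels are nonnegative, with windows in $[t-d,t+d]$. Replacing $G$ by $G_n$ therefore multiplies each estimate by $1+O_P(n^{-1/2})$, uniformly in $\pi$. It suffices to work with $G$.

### Proof of Proposition 3.1

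The order depends only on the censoring times, so the $T_{\pi(i)}$ are i.i.d. with density $f$. Put
$$\xi_i=h_i^{-\ell}K\big((t-T_{\pi(i)})/h_i\big)\big/G(T_{\pi(i)}),$$
with $\xi_i=0$ when the kernel vanishes. Then $\mathbb E\xi_i\sim h_i^{1-\ell}f(t)/G(t)$ and $A_n^{-2}\sum_{i\le n}\mathbb V(\xi_i)\le c/(nh_n)$. Hence, for $0\le u\le1$,
$$A_n^{-1}\sum_{i\le un}\xi_i\longrightarrow u^{1-p(1-\ell)}f(t)/G(t)\quad\text{in probability.}$$

The $i$-th term of $A_n\tilde f^\ell_{n,\pi}$ is $\xi_i1_{\{T_{\pi(i)}\le C_{\pi(i)}\}}$. Fix $\eta>0$. By continuity of $G$ and the law of large numbers, with probability tending to one, this term equals $\xi_i$ for all $\eta n\le i\le(G(t)-\eta)n$ and vanishes for all $i\ge(G(t)+\eta)n$. Letting $\eta\to0$ gives the result. □

### Proof of Theorem 3.2

Let $\kappa>0$ and $m(n)=\lceil\kappa nh_n\rceil$. If $h_{m(n)}\sim h_n$, then $h_{m(m(n))}\sim h_n$, while $m(m(n))=o(nh_n)$. By monotonicity, the condition $h_{m(n)}\sim h_n$ is thus equivalent to (3.1) for every $\kappa$.

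*Sufficiency.* Take $n$ large and $m\le n$ with $\eta:=h_m/h_n-1\le1$. For $m\le i\le n$,
$$\big|(h_n/h_i)^\ell K(u/h_i)-K(u/h_n)\big|\le c\,\eta\,1_{\{|u|\le2h_n\}}.$$
For $i<m$ the left side is bounded by a constant. Moreover,
$$1\le \frac{A_n}{nh_n^{1-\ell}}\le1+\eta+\frac{md}{nh_n}.$$
The number of uncensored records within $2h_n$ of $t$ does not depend on $\pi$ and has $L^2$ norm at most $cnh_n$. Consequently, uniformly over $\mathcal F$,
$$\Big\|\max_\pi|\tilde f^\ell_{n,\pi}-\bar f_{n,h_n}|\Big\|_2\le c\Big(\frac{h_m}{h_n}-1+\frac m{nh_n}\Big).\tag{5.2}$$
Take $m=m(m(n))$ and apply (5.1).

*Necessity.* Take $\kappa=9L$. If (3.1) fails, there is $\chi\in(1,2]$ with $h_{m(n)}\ge\chi^2h_n$ along a subsequence. Along it, consider a sample of size $2n$.

Let $P$ be the set of uncensored records within $h_n$ of $t$, and $Q$ the set of those at a distance in $(h_n,\chi h_n]$. Then $|Q|/|P|\to\chi-1$ in probability. Also $|P|+|Q|\le m(n)\le n$ with probability tending to one.

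Fix $i_0$ with $\mathbb P(\delta=1,|Y-t|\le h_{i_0})<\frac14$. With probability tending to one, we can fill positions $1,\dots,i_0$ with records having $Y>t+d$, and positions $i_0+1,\dots,n$ with records that are censored or farther than $h_{i_0}$ from $t$. Put the other records, which include $P\cup Q$, in the second half.

Let $\pi_1$ be obtained by exchanging $P$ with the records in the first $|P|$ positions. In this order only $P$ contributes, and each of its terms is at most $h_{|P|}^{-\ell}\|K\|_\infty/G(t+d)$.

Let $\pi_2$ be obtained by further exchanging $Q$ with the records in the next $|Q|$ positions. Each record of $Q$ now adds at least $h_{|P|}^{-\ell}\min_{|v|\le1/\chi}K(v)$. Thus, with probability tending to one,
$$\tilde f^\ell_{2n,\pi_2}\ge(1+c)\tilde f^\ell_{2n,\pi_1}.$$
The two estimates cannot both converge to $f(t)>0$.

*The last assertions.* Put $a_n=\log(1/h_n)$ and $m=\lceil nh_n\rceil$, so that $\log n-\log m\sim a_n$. Under (3.1),
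$$a_n^2-a_m^2\le2a_n(a_n-a_m)=o(\log n-\log m).$$
Iterating $n\mapsto m$ down to a fixed large level and summing gives $a_n^2=o(\log n)$. In the stated example, $a_n-a_m\sim a(\log n)^{2a-1}$. □

### Proof of the upper bounds in Theorem 3.3

*(i)* Apply (5.1) and (5.2) with $m=\lceil n/\log^2n\rceil$. Here $h_m/h_n-1=O(\log\log n/\log n)$, while $h_n^2$, $(nh_n)^{-1/2}$ and $m/(nh_n)$ are $O(1/\log n)$.

*(ii)* Write $j=j(n)$ and suppose $j\ge k$. For all admissible parameters of (2.4), we prove that, uniformly over $\mathcal F$,
$$\Big\|\max_\pi|f^*_{n,\pi}-\bar f_{n,w_j}|\Big\|_2=o\big(w_j^2+(nw_j)^{-1/2}\big).\tag{5.3}$$

Every step $i\ge n_{j-k+1}$ has used $\Phi_j$ in register $j$. Each earlier step has used a function differing from $\Phi_j$ by at most $\|K\|_\infty\sum_{l\le j-k}w_l^{-\beta}\le cw_{j-k}^{-\beta}$.

Let $f_n^\circ$ be the estimate obtained by using $\Phi_j$ at all steps. It does not depend on $\pi$. Since $\int\Phi_j\ge w_j^{1-\beta}$ and $n\ge n_j$,
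$$\sqrt{nw_j}\,\max_\pi|f^*_{n,\pi}-f^\circ_n|\le\frac{c\,n_{j-k+1}\,w_{j-k}^{-\beta}}{n^{1/2}\,w_j^{1/2-\beta}}\le c\,n_j^{\lambda^{1-k}(1+\beta r)+\lambda r(1/2-\beta)-1/2}.$$
This tends to zero by (2.3).

Almost surely, $f_n^\circ$ is a convex combination of the $\bar f_{n,w_{j+lk}}$, $l\ge0$, with weights at most $(w_{j+lk}/w_j)^{1-\beta}$. By (5.1),
$$\|f^\circ_n-\bar f_{n,w_j}\|_2\le c\big(w_j^2+(nw_j)^{-1/2}\big)\sum_{l\ge1}(w_{j+lk}/w_j)^{1/2-\beta}.$$
The last sum tends to zero, which proves (5.3).

For $r=1/(4+\lambda)$, condition (3.2) reads $\lambda^{k-1}>2+r$. Since
$$dn^{-\lambda r}\le w_{j(n)}\le dn^{-r},\tag{5.4}$$
(5.1) and (5.3) give $\varepsilon_n=O(n^{-2r})$.

*(iii)* Let register $j\ge0$ accumulate $w^{-1}K((t-Y)/w)\delta/G(Y)$, with $w=d2^{-j}$, during the steps $4^j\le i<32^{j+1}$. For $32^j\le n<32^{j+1}$, output its content divided by $n$. In every order, this differs from $\bar f_{n,w}$ by at most $c\,4^j2^j/n\le cn^{-2/5}$. At most $1+\log_4n$ registers are active, and (5.1) concludes. □

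### A lemma on linear recursions

Fix $f_0\in\mathcal F$ equal to a constant $c_0\in(0,L/2]$ on $[t-d,t+d]$, and let $\mathbb E_0$ be the corresponding expectation. Take a smooth function $\psi$ supported in $[-1,1]$ with $\psi(0)=1$, $|\psi|\le1$ and $\int\psi=0$. Put $\psi_w(y)=\psi((y-t)/w)$.

Unfolding (2.2) gives
$$\hat f_{N,\pi}=v_N+\sum_{i\le N}g_{N,i}(Z_{\pi(i)}),\qquad g_{N,i}=\langle u_N,B_N\cdots B_{i+1}\varphi_i\rangle.$$
We only consider $N$ with $\varepsilon_N<\infty$. Each $g_{N,i}(Z_1)$ is then square integrable, because the terms are independent in the identity order. For $m\le N$ and $0<w\le d$, define
$$R_{N,m}(w)=\frac N{mc_0}\sum_{i\le m}\mathbb E_0\big[g_{N,i}(Z_1)\psi_w(T_1)\big],\qquad R_N=R_{N,N}.$$
This is the rescaled response of the first $m$ positions to a perturbation of width $w$.

**Lemma 5.1.** *For fixed $m$, the functions $R_{N,m}$, $N\ge m$, span a space of dimension at most $k_m$. Moreover,*
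$$|R_N(w)-1|\le c\,\varepsilon_Nw^{-2},\qquad |R_N(w)|\le c\,\varepsilon_N\sqrt{Nw},\tag{5.5}$$
*and, for $m\le N/2$,*
$$|R_{N,m}(w)-R_N(w)|\le c\,\varepsilon_N(1+Nw/m).\tag{5.6}$$

*Proof.* The function $\sum_{i\le m}g_{N,i}$ is a linear combination of the $k_m$ coordinates of $\sum_{i\le m}B_m\cdots B_{i+1}\varphi_i$. This proves the first assertion.

For a small constant $\theta>0$, the density $f_0+\theta w^2\psi_w$ belongs to $\mathcal F$ for all $w\le d$. This perturbation changes the target by $\theta w^2$. In the identity order, it changes the mean of the estimator by $\theta w^2R_N(w)$. Both biases are at most $\varepsilon_N$, which gives the first bound in (5.5).

The second follows from the Cauchy–Schwarz inequality, since $c_0R_N(w)$ is the covariance of $\hat f_{N,\mathrm{id}}$ and $\sum_i\psi_w(T_i)$ under $f_0$.

For (5.6), we build two random orders under $f_0$. They may use the latent lifetimes and auxiliary randomness, since $\varepsilon_N$ involves the maximum over all orders. The positive and negative parts $\psi_w^\pm(T)$ have the same mean $p_w=c_0w\int\psi^+$.

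For either sign, mark record $i$ independently with probability $\psi_w^\pm(T_i)$. Form $m$ disjoint groups of $b=\lfloor N/m\rfloor\ge2$ records. From each group select the first marked record, or the first record if none is marked. Place the selected records in positions $1,\dots,m$, and the others after them in uniformly random order.

Relative to the law of $(T,C)$, a selected pair has density
$$\big(1-(1-p_w)^b\big)\frac{\psi_w^\pm(T)}{p_w}+(1-p_w)^b\,\frac{1-\psi_w^\pm(T)}{1-p_w}.$$
The difference between the two signs is $a\psi_w(T)$, where
$$a=\frac{1-(1-p_w)^{b-1}}{p_w}\ge c\min\Big(\frac Nm,\frac1w\Big).$$

The marginal densities of the $N$ positions sum to $N$, and the last $N-m$ are equal. At each of these last positions, the difference is therefore $-am\psi_w(T)/(N-m)$. Hence the means of the estimator in the two orders differ by
$$\frac{a\,c_0\,m}{N-m}\big(R_{N,m}(w)-R_N(w)\big).$$
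Both means lie within $\varepsilon_N$ of $f_0(t)$, and (5.6) follows. □

### Proof of the lower bounds in Theorem 3.3

*(i)* Suppose that a tail of $\sum_j\varepsilon_{2^j}$ converges. Put $N=2^j$, $m=N/2$ and $e_j=\varepsilon_N+\varepsilon_{2N}$.

By Lemma 5.1, $R_{N,m}$ and $R_{2N,m}$ are proportional, and both equal $1+O(e_j)$ at $w=d$. The proportionality factor is thus $1+O(e_j)$. Using (5.6) again, for large $j$ and all $w\le d$,
$$1+|R_{2N}(w)|\le(1+ce_j)\big(1+|R_N(w)|\big).$$

Choose a large $J$ with $\prod_{j\ge J}(1+ce_j)\le\frac32$. By (5.5), we can then choose $w$ with $|R_{2^J}(w)|\le\frac14$. It follows that $|R_{2^j}(w)|\le\frac78$ for all $j\ge J$. But (5.5) also gives $R_{2^j}(w)\to1$, a contradiction.

*(ii)* Suppose that (3.3) holds and that the rate is attained. After increasing $\lambda$ slightly, we may assume both (3.3) and $\varepsilon_N=o(N^{-2/(4+\lambda)})$. Note that $\lambda\le\lambda^{k-1}<\frac{11}5$. We shall find $k+1$ linearly independent functions $R_{N,m}$ with the same $m$.

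**Step 1: a limiting matrix.** Fix a small $\tau>0$ and the finite grid $\Gamma=\{1,1+\tau,1+2\tau,\dots\}\cap[1,5]$. Constants in $O(\tau)$ will depend only on $k$ and $\lambda$.

Let $s\to\infty$ and $N_x=\lceil s^{(4+\lambda)x}\rceil$. For $x,z\in\Gamma$, (5.5) gives
$$R_{N_x}(s^{-z})\to1\quad\text{if }z\le x,\qquad R_{N_x}(s^{-z})=o\big(s^{(\lambda x-z)/2}\big).\tag{5.7}$$

Put $\mu_x=\max_{z\in\Gamma}|R_{N_x}(s^{-z})|$, so that $\liminf\mu_x\ge1$. Along a subsequence, all the ratios $R_{N_x}(s^{-z})/\mu_x$ converge, to limits $A(x,z)$. No row of $A$ is zero. Let $\zeta(x)$ be the largest $z$ with $A(x,z)\ne0$.

By (5.7), $A(x,z)$ is constant in $z$ for $z\le x$, and zero for $z\ge\lambda x$. Hence
$$x\le\zeta(x)<\lambda x.\tag{5.8}$$

**Step 2: choice of rows and columns.** Since $\zeta(\zeta(1)+\tau)>\zeta(1)$, there is $x_0\in\Gamma$ with $x_0<\lambda$ and $\zeta(x_0+\tau)>\zeta(x_0)$. Define
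$$x_1=x_0+\tau,\qquad z_j=\zeta(x_j)\quad(0\le j\le k),\qquad x_{j+1}=z_j+\tau\quad(1\le j<k).$$
With $\sigma_l=\lambda x_l-z_l>0$, we have $x_{l+1}=\lambda x_l-\sigma_l+\tau$ for $l\ge1$. Therefore
$$x_j\le\lambda^{j-1}x_0-\sum_{l=1}^{j-1}\sigma_l+O(\tau),\qquad1\le j\le k.\tag{5.9}$$
As $\lambda^k<(11/5)^2<5$, all these points belong to $\Gamma$ for small $\tau$. By (5.8), both $(x_j)$ and $(z_j)$ are strictly increasing.

Put $m=\lfloor N_{x_0}/2\rfloor$ and, for $0\le i,j\le k$,
$$a_{ji}=R_{N_{x_j}}(s^{-z_i})/\mu_{x_j},\qquad b_{ji}=R_{N_{x_j},m}(s^{-z_i})/\mu_{x_j}.$$
The matrix $(a_{ji})$ converges to a lower triangular matrix with nonzero diagonal. By Lemma 5.1, $\det(b_{ji})=0$ and
$$|b_{ji}-a_{ji}|\le c\big(s^{-2x_j}+s^{(2+\lambda)x_j-(4+\lambda)x_0-z_i}\big).\tag{5.10}$$
The second term need not be small, so we rescale rows and columns.

**Step 3: rescaling.** Set $\omega_0=\omega_1=0$ and
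$$\omega_{l+1}=\omega_l+\tfrac12(z_{l+1}-\lambda x_l)_+,\qquad1\le l<k.$$
The intervals $(\lambda x_l,z_{l+1})$, possibly empty, are disjoint because $\lambda x_l>z_l$. For $j\le l<i$ they lie in $(\lambda x_j,z_i)$. Thus
$$0\le\omega_i-\omega_j\le\tfrac12(z_i-\lambda x_j)_+\le\tfrac12(z_i-z_j),\qquad i>j.\tag{5.11}$$

Multiply entry $(j,i)$ of both matrices by $s^{(1-\tau)(\omega_i-\omega_j)}$, and call the results $a'_{ji}$ and $b'_{ji}$. Determinants and diagonal entries are unchanged, and $|a'_{ji}|\le1$ for $i<j$.

For $i>j$ and large $s$, the bound $|a_{ji}|\le1$ together with (5.7) and (5.11) gives $|a_{ji}|\le s^{-(\omega_i-\omega_j)}$. Hence $|a'_{ji}|\le|a_{ji}|^\tau$. So $(a'_{ji})$ is bounded, and its determinant has a nonzero limit. It remains to show that $b'_{ji}-a'_{ji}\to0$.

**Step 4: the rescaled errors.** By (5.8), (5.9) and (5.11),
$$\omega_k\le\tfrac\lambda2(x_k-x_1)\le\tfrac\lambda2(\lambda^{k-1}-1)x_0+O(\tau)\le1.32\,x_0+O(\tau).$$
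After rescaling, the first term of (5.10) is at most $cs^{\omega_k-2x_0}$. This tends to zero for small $\tau$.

By (5.11), $z_i-\omega_i\ge z_0\ge x_0$. The exponent of the rescaled second term is therefore at most
$$(2+\lambda)x_j-\omega_j-(5+\lambda)x_0+O(\tau).\tag{5.12}$$
For $j\le1$ this is at most $-3+O(\tau)$. For $j\ge2$,
$$2\omega_j\ge\sum_{l=1}^{j-2}(z_{l+1}-z_l-\sigma_l)\ge x_j-\tau-\lambda x_1-\sum_{l=1}^{j-1}\sigma_l.$$
Inserting this bound and then (5.9), we find that (5.12) is at most
$$\Big[\big(\tfrac32+\lambda\big)\lambda^{k-1}+\tfrac\lambda2-5-\lambda\Big]x_0+O(\tau).$$
The bracket is negative by (3.3), and $x_0\ge1$. For small $\tau$, all the rescaled errors thus tend to zero. Then $\det(b_{ji})\ne0$ for large $s$, a contradiction.

*(iii)* Suppose that $\varepsilon_N=O(N^{-2/5})$. Fix a large integer $H$. For large $m$, put
$$N_j=2mH^{10j},\qquad y_j=HN_j^{-1/5},\qquad0\le j\le J,$$
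where $J$ is the largest index with $N_J\le m^{3/2}$. By (5.5), with $c$ independent of $H$,
$$|R_{N_j}(y_i)-1|\le cH^{-2-4(j-i)}\quad(i\le j),\qquad|R_{N_j}(y_i)|\le cH^{1/2-(i-j)}\quad(i>j).$$
By (5.6), replacing $R_{N_j}$ by $R_{N_j,m}$ changes each entry by at most $cm^{-1/10}$.

The matrix $(R_{N_j,m}(y_i))$ thus differs from $(1_{\{i\le j\}})$ by a matrix with absolute row sums at most $cH^{-1/2}+c(J+1)m^{-1/10}$. This is less than $\frac12$ when $H$, and then $m$, are large. The inverse of $(1_{\{i\le j\}})$ has absolute row sums at most $2$, so $(R_{N_j,m}(y_i))$ is invertible. Lemma 5.1 gives $k_m\ge J+1$, and $J\sim\log m/(20\log H)$. □

### Proof of Corollary 3.4

Put $\lambda=2/\rho-4$. Condition (3.2) reads $k-1>D(\rho)$, so $\lfloor D(\rho)\rfloor+2$ registers suffice.

Conversely, if $k$ registers suffice, then $k\ge2$ by (i), and (ii) gives
$$\lambda^k\ge\frac{\lambda(10+\lambda)}{3+2\lambda}>\frac{9+2\lambda}{4+\lambda}.$$
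The last inequality is equivalent to $\lambda^3+10\lambda^2+16\lambda>27$, which holds for $\lambda>1$. Thus $k>D(\rho)$.

The function $D$ increases continuously from $0$ to $\infty$ on $(0,\frac25)$. Hence $k-1\le D(\rho_k)\le k$ for $k\ge2$. The expansion of $\rho_k$ follows from
$$D(\rho)=\frac{2\log(11/5)}{25\,(2/5-\rho)}+O(1),\qquad\rho\to\tfrac25.\qquad\square$$

### Proof of Corollary 3.6

Write $w=w_{j(n)}$. By (5.4), $nw\to\infty$ and $nw^5\to0$. Lindeberg's theorem and the bias bound show that $\sqrt{nw}\,(\bar f_{n,w}-f(t))$ converges in law to $\mathcal N(0,\sigma^2)$, with $\sigma^2=f(t)\int K^2/G(t)$.

By (5.3), the studentized error of $f^*_{n,\pi}$ differs from $\sqrt{nw}\,(\bar f_{n,w}-f(t))/\sigma$ by $o_P(1)$, uniformly in $\pi$. Replacing $G$ by $G_n$ adds a further uniform error $O_P(\sqrt w)$. Slutsky's theorem completes the proof. □
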